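\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Tr}{{\rm Tr}}
\newcommand{\sL}{{\sf L}}
\newcommand{\sR}{{\sf R}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1} ---}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Capacity of the Bosonic Wiretap Channel in a Trusted Thermal Background and an Excess-Entropy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The privacy capacity of the bosonic wiretap channel is known when the unused input of its beam splitter is in the vacuum state. This paper determines it when the unused inputs are in thermal states of a common, arbitrary temperature. The eavesdropper is passive: she collects some or all of the light that misses the receiver, but she holds no purification of the noise. Under a mean photon-number constraint, Gaussian-modulated coherent states are shown to be optimal among all encodings, entangled ones included, for all transmissivities $\eta_B$ and $\eta_E$ to the receiver and the eavesdropper with $\eta_B+\eta_E\le1$. The converse rests on a new inequality. If also $\eta_E\le\eta_B$, then the vacuum minimizes the receiver's output entropy minus the eavesdropper's, over all finite-energy states of any number of modes. The case $\eta_E=0$ is the minimum output entropy theorem for the thermal-noise channel, which thereby receives a new proof. Finally, at any positive temperature and power, and for $\eta_E<\eta_B<1$, the capacity is shown to increase strictly when a noiseless wiretap channel of zero capacity is made available in parallel.
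\end{abstract}

\section{Motivation and History}

Every electromagnetic link operates in a thermal background. When the goal is secrecy in Wyner's sense \cite{wyner}, that background hinders the eavesdropper as well as the intended receiver. Suppose that Alice sends a mean power $\bar N$, that fractions $\eta_B>\eta_E$ of it reach Bob and Eve, and that the rest of each received field comes from a Gaussian background of power $N$. For classical fields the privacy capacity, in nats/use, is \cite{hellman}
\begin{equation}
\ln\!\left[1+\frac{\eta_B\bar N}{(1-\eta_B)N}\right]-\ln\!\left[1+\frac{\eta_E\bar N}{(1-\eta_E)N}\right].
\label{classical}
\end{equation}
Guha, Shapiro, and Erkmen \cite{gse} treated the quantum version with $N=0$, in which a beam splitter gives Bob the fraction $\eta>1/2$ and Eve the remainder. Assuming an entropy conjecture, they obtained
\begin{equation}
g(\eta\bar N)-g((1-\eta)\bar N),
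\label{noiseless}
\end{equation}
where $g(x)\equiv(x+1)\ln(x+1)-x\ln x$ is the entropy of a thermal state with mean photon number $x$. Wilde and Qi \cite{wildeqi} later proved this formula unconditionally. We ask for the capacity between these two extremes, when quantum noise and thermal noise are both present.

Throughout, the background is \emph{trusted}: Eve does not control it and does not hold its purification. Related models have been studied for key distillation \cite{pan} and for communication with feedback \cite{ding}. To our knowledge, the literature contains no formula for the unassisted capacity with unrestricted inputs at $N>0$. Giving Eve the entire environment leads to a different problem, tied to the quantum capacity of thermal loss; see \cite{pirandola} for recent progress on that capacity.

The difficulty is in the converse. In the channel of \cite{gse}, a pure codeword produces a pure joint output, so Bob's and Eve's entropies for that codeword cancel. For $N>0$ they do not cancel. One must then exclude nonclassical codewords that raise Eve's entropy by more than they raise Bob's. That Eve's channel is degraded does not settle the matter, because the private information of degraded quantum wiretap channels is not additive in general \cite[App.~A]{enigma}.

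The entropy statements discussed in \cite{gse} do not supply the missing bound either. The first minimum output entropy conjecture, proved in \cite{ghg}, bounds Bob's entropy alone. The Entropy Photon-Number Inequality, proved in the preprint \cite{epni}, bounds Eve's entropy from \emph{below} in terms of Bob's. What is needed here is a bound from \emph{above}.

We prove that bound, in sharp form, and call it the excess-entropy inequality. It yields the privacy capacity at every temperature, and it contains the first minimum output entropy conjecture as a special case. Its closest predecessor is the theorem of Lupu-Gladstein \emph{et al.} \cite{lupu} that the output entropy of a pure-loss channel is concave in the transmissivity, from which the single-mode case with $N=0$ follows. We also use the quantum de Bruijn identity \cite{konig} in a generalized form. From Beigi and Mehrabi \cite{beigi} we take two ideas: resolving the Fisher information into inner products that are linear in the state, and comparing those inner products on displacement operators. The new ingredients are a deformation that turns Bob's and Eve's channels into complementary ones (Sec.~IV-B), and a comparison between \emph{different} inner products at the two receivers (Sec.~IV-D).

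\section{Quantum Wiretap Channel}

A bosonic wiretap channel ${\cal N}_{A\mbox{-}BE}$ maps Alice's modes to modes held by Bob and Eve. An $(n,R,\epsilon)$ code assigns an $n$-use input state $\hat\rho_m$ to each of $\lceil e^{nR}\rceil$ equiprobable messages $m$. These states may be mixed, which accounts for any local randomness, and they may be entangled across channel uses. Their total mean photon number, averaged over $m$, is at most $n\bar N$. Writing
$\chi(p_j,\hat\sigma_j)\equiv S(\sum_jp_j\hat\sigma_j)-\sum_jp_jS(\hat\sigma_j)$
for the Holevo information, with $S$ the von Neumann entropy in nats, we require two things.
\begin{enumerate}
\item Some measurement on Bob's outputs recovers $m$ with average error probability at most $\epsilon$.
\item The Holevo information between $m$ and Eve's outputs is at most $n\epsilon$.
\end{enumerate}
The privacy capacity $C_p$ is the supremum of the rates $R$ at which such codes exist for every $\epsilon>0$ and all large $n$.

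Let $\chi_B$ and $\chi_E$ denote the Holevo informations that an ensemble produces at the two receivers. Fano's inequality and the Holevo bound show that every code satisfies
\begin{equation}
(1-\epsilon)nR\le\chi_B-\chi_E+n\epsilon+\ln2.
\label{fano}
\end{equation}
In the other direction we use the standard coding theorem \cite{devetak,cwy}: for any single-use ensemble of mean photon number at most $\bar N$,
\begin{equation}
C_p\ge\chi_B-\chi_E.
\label{direct}
\end{equation}
Its extension to energy-constrained bosonic systems is given in \cite{wildeqi}.\footnote{The random-coding argument treats Bob's and Eve's marginal states separately, so it does not need Eve to hold the whole environment. It makes Eve's states for different messages close in trace distance, which implies condition 2 by energy-constrained continuity of entropy \cite{winter}. Our results therefore hold for that secrecy criterion too.}

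\section{Noisy Bosonic Wiretap Channel}

Alice's mode $\hat a$ enters a lossless passive network whose other inputs are in independent thermal states of mean photon number $N$. Bob and Eve each receive one output mode,
\begin{align}
\hat b&=\sqrt{\eta_B}\,\hat a+\sqrt{1-\eta_B}\,\hat f_B,\\
\hat e&=\sqrt{\eta_E}\,\hat a+\sqrt{1-\eta_E}\,\hat f_E,
\end{align}
where $\hat f_B$ and $\hat f_E$ are normalized combinations of the thermal inputs. Such a network exists exactly when $\eta_B+\eta_E\le1$. The single beam splitter of \cite{gse} is the case $\eta_B=\eta$, $\eta_E=1-\eta$, $\hat f_E=-\hat f_B$.

Only the two marginal channels affect $C_p$. They are ${\cal E}_{\eta_B}$ and ${\cal E}_{\eta_E}$, where ${\cal E}_\tau$ mixes its input with a background mode at transmissivity $\tau$. Because ${\cal E}_\tau\circ{\cal E}_{\tau'}={\cal E}_{\tau\tau'}$, the receiver with the smaller transmissivity sees a degraded version of the other's output.

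\head{Theorem 1} Let $N\ge0$ and $\eta_B+\eta_E\le1$. If $\eta_B>\eta_E$, the privacy capacity of this channel under the mean photon-number constraint $\bar N$ is
\begin{align}
C_p={}&g(\eta_B\bar N+(1-\eta_B)N)-g((1-\eta_B)N)\nonumber\\
&-g(\eta_E\bar N+(1-\eta_E)N)+g((1-\eta_E)N)
\label{capacity}
\end{align}
nats/use. It is achieved by coherent states $|\alpha\rangle$ drawn from the prior $e^{-|\alpha|^2/\bar N}/\pi\bar N$. If $\eta_B\le\eta_E$, then $C_p=0$.

\head{Proof} If $\eta_B\le\eta_E$, data processing gives $\chi_B\le\chi_E$, and (\ref{fano}) gives $C_p=0$. So let $\eta_B>\eta_E$, and define
\begin{equation*}
F(x)\equiv g(\eta_Bx+(1-\eta_B)N)-g(\eta_Ex+(1-\eta_E)N).
\end{equation*}
The Gaussian coherent-state ensemble has $\chi_B-\chi_E=F(\bar N)-F(0)$, so (\ref{capacity}) is achievable by (\ref{direct}).

Now take any code. Let $\hat\rho$ be its average input state, and let $x\le\bar N$ be the mean photon number per mode of $\hat\rho$. With $\mathbb E_m$ denoting the average over messages,
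\begin{align}
\chi_B-\chi_E&=S(\hat\rho^{B^n})-S(\hat\rho^{E^n})\nonumber\\
&\quad-\mathbb E_m[S(\hat\rho_m^{B^n})-S(\hat\rho_m^{E^n})]\nonumber\\
&\le S(\hat\rho^{B^n})-S(\hat\rho^{E^n})-nF(0)\nonumber\\
&\le nF(x)-nF(0)\nonumber\\
&\le nF(\bar N)-nF(0).
\label{chain}
\end{align}
The first inequality is Theorem~2 (see Sec.~IV), applied to each $\hat\rho_m$.

For the second, compare each receiver's average state with the product thermal state of the same mean energy. The relative entropies are $ng(\eta_Bx+(1-\eta_B)N)-S(\hat\rho^{B^n})$ for Bob and the corresponding expression for Eve. The channel ${\cal E}_{\eta_E/\eta_B}^{\otimes n}$ maps Bob's pair of states to Eve's pair, so Bob's relative entropy is the larger one.

The third inequality holds because $F$ is nondecreasing. Indeed,
\begin{equation*}
\frac{\partial}{\partial x}\,g(\tau x+(1-\tau)N)=\int_0^1\!\frac{\tau\,{\rm d}t}{\tau(x-N)+N+t}
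\end{equation*}
increases with $\tau$. Combining (\ref{chain}) with (\ref{fano}) proves the converse.\done

Equation~(\ref{capacity}) reduces to (\ref{noiseless}) for the noiseless beam splitter, and it tends to (\ref{classical}) when $N$ and $\bar N$ grow in proportion. For a single beam splitter with $1/2<\eta<1$,
\begin{equation*}
\lim_{\bar N\to\infty}C_p=\ln\frac{\eta}{1-\eta}+g(\eta N)-g((1-\eta)N).
\end{equation*}
This ceiling rises with temperature, from $\ln[\eta/(1-\eta)]$ at $N=0$ to twice that value as $N\to\infty$.

\section{The Excess-Entropy Inequality}

\subsection{Statement and Reductions}

Put $N_\tau\equiv(1-\tau)N$. The \emph{excess entropy} of an $n$-mode state $\hat\rho$ at transmissivity $\tau$ is its output entropy minus that of the vacuum,
\begin{equation}
\Delta(\tau)\equiv S({\cal E}_\tau^{\otimes n}(\hat\rho))-ng(N_\tau).
\end{equation}

\head{Theorem 2} Let $n\ge1$ and $N\ge0$, and let $\hat\rho$ be any $n$-mode state of finite mean photon number. If $0\le\eta_E\le\eta_B$ and $\eta_B+\eta_E\le1$, then
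\begin{equation}
\Delta(\eta_B)\ge\Delta(\eta_E).
\label{EEI}
\end{equation}
Equivalently, $S(\hat\rho^{B^n})-S(\hat\rho^{E^n})\ge n[g(N_{\eta_B})-g(N_{\eta_E})]$. Coherent states give equality.

\medskip
The proof takes up the rest of this section. We repeatedly use the continuity of entropy on sets of bounded mean photon number \cite{winter}. It lets us assume that $N>0$ and that all transmissivities lie in $(0,1)$.

Call $\hat\rho$ \emph{regular} if it is supported on finitely many number states and $\hat\rho\ge\varepsilon|0\rangle\langle0|$ for some $\varepsilon>0$. By truncating and then mixing in a little vacuum, every finite-energy state is a limit of regular states of bounded energy. An inequality between output entropies that holds for regular states therefore holds for all finite-energy states.

\subsection{A Family of Comparison Channels}

We strengthen each receiver by an amount $s>0$. Define
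\begin{equation*}
\ell\equiv1+\frac1N,\quad \Gamma\equiv1+\frac{\ell}{s},\quad r=r_\tau\equiv\frac{N_\tau}{N_\tau+1},\quad r'\equiv\Gamma r,
\end{equation*}
and call $(\tau,s)$ \emph{admissible} if $r'>1$. In that case let $N'\equiv1/(r'-1)$ and $w\equiv(\tau+s)(1-r)$. The identity $\tau(1-r)+\ell r=1$ gives
\begin{equation}
1-w=s(r'-1),
\label{weight}
\end{equation}
so $0<w<1$.

The channel $\Phi_{\tau,s}$ splits its input into fractions $w$ and $1-w$, and passes the two parts through quantum-limited amplifiers of gains $N_\tau+1$ and $N'+1$. It outputs the \emph{signal} $\hat b_1$ of the first amplifier and the \emph{idler} $\hat b_2$ of the second. With $\hat v_0,\hat v_1,\hat v_2$ in the vacuum state,
\begin{align}
\hat b_1&=\sqrt{N_\tau+1}\,(\sqrt w\,\hat a+\sqrt{1-w}\,\hat v_0)+\sqrt{N_\tau}\,\hat v_1^\dagger,\nonumber\\
\hat b_2^\dagger&=\sqrt{N'}\,(\sqrt{1-w}\,\hat a-\sqrt w\,\hat v_0)+\sqrt{N'+1}\,\hat v_2^\dagger.
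\label{heis}
\end{align}
A coherent state $|\alpha\rangle$ is thus mapped to the product of two thermal states, with mean photon numbers $N_\tau$ and $N'$, displaced by $\sqrt{\tau+s}\,\alpha$ and $\sqrt s\,\alpha^*$. The corresponding excess entropy is
\begin{equation*}
\Delta(\tau,s)\equiv S(\Phi_{\tau,s}^{\otimes n}(\hat\rho))-ng(N_\tau)-ng(N').
\end{equation*}

Two values of $s$ matter. As $s\to0$, the first output becomes that of ${\cal E}_\tau$ and the second becomes vacuum, so
\begin{equation}
\Delta(\tau,s)\to\Delta(\tau).
\label{start}
\end{equation}
At $s=s_\tau\equiv\tau(1-\tau)N$, substitution gives
\begin{equation}
\Gamma=\frac1{r_\tau r_{1-\tau}},\qquad w=\tau,\qquad N'=N_{1-\tau}.
\label{endpoint}
\end{equation}
The two modes discarded by $\Phi_{\tau,s_\tau}$ are then exactly the two modes kept by $\Phi_{1-\tau,s_\tau}$. These channels are therefore complementary, and
\begin{equation}
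\Delta(\tau,s_\tau)=\Delta(1-\tau,s_\tau)\quad\mbox{for pure $\hat\rho$}.
\label{finish}
\end{equation}
We will show that Bob's excess entropy minus Eve's can only decrease on the way from (\ref{start}) to (\ref{finish}).

\subsection{A de Bruijn Identity}

Work in the Heisenberg picture (\ref{heis}), with $\langle\cdot\rangle$ denoting expectation in $\hat\rho$ and the ancilla vacua. For $\theta\ge0$ define
\begin{align}
H_{\tau,s}(\theta)\equiv\sum_{i=1}^n\inf_{\hat X}\Big[&\langle\hat a_i^\dagger\hat a_i\rangle-2\,{\rm Re}\langle\hat X^\dagger\hat a_i\rangle\nonumber\\
&+\frac{\langle\hat X^\dagger\hat X\rangle+\theta\langle\hat X\hat X^\dagger\rangle}{1+\theta}\Big],
\label{Hdef}
\end{align}
where $\hat X$ ranges over finite linear combinations of displacement operators on all $2n$ output modes. At $\theta=0$ this is the least mean-square error in estimating the input field from the output, so $H_{\tau,s}(0)\ge0$. For $\theta>0$ the two operator orderings are mixed, and $H_{\tau,s}$ may be negative. It is concave in $t\equiv\theta/(1+\theta)$, being a sum of infima of affine functions of $t$. Also define
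\begin{align}
V(\theta)&\equiv\frac1{1+\theta}\left[\frac{w}{\theta+r}+\frac{1-w}{\theta+r'}\right]\label{V1}\\
&=\frac{\tau}{\theta+r}-\frac{\tau}{\theta+1}+\frac{\ell r}{(\theta+r)(\theta+\Gamma r)}.\label{V2}
\end{align}

\head{Lemma 1} Let $\hat\rho$ be regular, and let $\lambda\mapsto(\tau,s)$ be a smooth path of admissible pairs. Then $\Delta_\lambda\equiv\Delta(\tau,s)$ is locally Lipschitz. At every $\lambda$,
\begin{equation}
\Delta_{\lambda+\delta}-\Delta_\lambda\le\delta\int_0^\infty\!H_{\tau,s}(\theta)\,\partial_\lambda V(\theta)\,{\rm d}\theta+O(\delta^2)
\label{debruijn}
\end{equation}
for $\delta$ of either sign, and the integral converges absolutely. In particular, the integral equals ${\rm d}\Delta_\lambda/{\rm d}\lambda$ wherever that derivative exists.

\head{Proof} Let $\hat\sigma\equiv\Phi_{\tau,s}^{\otimes n}(\hat\rho)$, $\hat T_i\equiv\Phi_{\tau,s}^{\otimes n}(\hat a_i\hat\rho)$, and $\hat K\equiv-\ln\hat\sigma$. Let $\hat N$ be the total output photon number, and let $\hat\rho_T$ be the thermal output produced by the vacuum.

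A regular state is a finite linear combination of derivatives of $|\alpha\rangle\langle\alpha|$ at $\alpha=0$. Hence $\hat\sigma$ is a finite sum of terms in which $\hat\rho_T$ is multiplied on each side by a monomial in the mode operators, with coefficients smooth in $\lambda$. It follows that $(1+\hat N)^p\hat\sigma(1+\hat N)^p$ is smooth in trace norm for every $p$. Moreover $\hat\sigma\ge\varepsilon\hat\rho_T$, so operator monotonicity of the logarithm gives $0\le\hat K\le C(1+\hat N)$, locally uniformly in $\lambda$. Nonnegativity of relative entropy now yields
\begin{align}
S(\hat\sigma_{\lambda+\delta})-S(\hat\sigma_\lambda)&\le\Tr[(\hat\sigma_{\lambda+\delta}-\hat\sigma_\lambda)\hat K]\nonumber\\
&=\delta\,\Tr[(\partial_\lambda\hat\sigma)\hat K]+O(\delta^2),
\label{klein}
\end{align}
with locally uniform bounds. This gives the Lipschitz property. It remains to evaluate the trace.

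For the two outputs of input mode $i$, put $\hat c_{i1}=\hat b_{i1}$ and $\hat c_{i2}=\hat b_{i2}^\dagger$, and let
\begin{align*}
(x_1,\mu_1,\varsigma_1)&=(\sqrt{\tau+s},\,N_\tau,\,+1),\\
(x_2,\mu_2,\varsigma_2)&=(\sqrt s,\,-1-N',\,-1).
\end{align*}
Then $[\hat c_{i\nu},\hat c_{i\nu}^\dagger]=\varsigma_\nu$. With $\hat G_{i\nu}\equiv[\hat c_{i\nu},\hat\sigma]$, and dots denoting $\partial_\lambda$, we have
\begin{align}
x_\nu\hat T_i&=(\mu_\nu+1)\hat c_{i\nu}\hat\sigma-\mu_\nu\hat\sigma\hat c_{i\nu},\label{Tid}\\
\partial_\lambda\hat\sigma&=\sum_{i,\nu}\varsigma_\nu\Big\{\dot x_\nu\big([\hat c_{i\nu}^\dagger,\hat T_i]+{\rm h.c.}\big)\nonumber\\
&\hspace{5em}-\dot\mu_\nu[\hat c_{i\nu}^\dagger,\hat G_{i\nu}]\Big\}.\label{flow}
\end{align}
For a coherent input, $\hat T_i=\alpha_i\hat\sigma$. Then (\ref{Tid}) is the displaced form of the relation $(M+1)\hat b\hat\omega=M\hat\omega\hat b$, valid for a thermal state $\hat\omega$ of mean $M$. Likewise, (\ref{flow}) is the derivative of a displaced thermal state with respect to its displacement and its thermal photon number. Both identities are linear in $\hat\rho$, so differentiation in $\alpha$ and $\alpha^*$ extends them to regular states.

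Let $\hat\sigma$ have eigenvectors $|j\rangle$ and eigenvalues $\sigma_j>0$, and put $K_j=-\ln\sigma_j$. For $0<t<1$ define
\begin{equation*}
(\hat Y,\hat Z)_t\equiv\sum_{l,j}\frac{Y_{lj}^*Z_{lj}}{(1-t)\sigma_j+t\sigma_l}.
\end{equation*}
Fix $i$ and $\nu$, and drop these indices. We have $G_{lj}=c_{lj}(\sigma_j-\sigma_l)$ and
\begin{equation*}
\int_0^1\!\frac{(\sigma_j-\sigma_l)\,{\rm d}t}{(1-t)\sigma_j+t\sigma_l}=K_l-K_j.
\end{equation*}
Thus, for $\hat Y=\hat T$ or $\hat Y=\hat G$,
\begin{align}
\Tr([\hat c^\dagger,\hat Y]\hat K)&=\sum_{l,j}c_{lj}^*Y_{lj}(K_j-K_l)\nonumber\\
&=-\int_0^1(\hat G,\hat Y)_t\,{\rm d}t.
\label{kmb}
\end{align}
These rearrangements are justified by absolute convergence. Indeed, $|Y_{lj}|\le C|c_{lj}|(\sigma_j+\sigma_l)$ by (\ref{Tid}), and the bound on $\hat K$ gives
\begin{equation*}
\sum_{l,j}|c_{lj}|^2(\sigma_j+\sigma_l)(K_j+K_l)\le C'\,\Tr[\hat\sigma(1+\hat N)^2].
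\end{equation*}

Next, $\langle\hat X^\dagger\hat a_i\rangle=\Tr(\hat X^\dagger\hat T)$. Completing the square in each matrix element of $\hat X$ shows that the $i$th term of (\ref{Hdef}) is
\begin{equation*}
H_i=\langle\hat a_i^\dagger\hat a_i\rangle-(\hat T,\hat T)_t.
\end{equation*}
The restriction to combinations of displacement operators does not change the infimum, because by Kaplansky's density theorem they approximate every bounded operator boundedly in the strong-$*$ topology.

Now rewrite (\ref{Tid}) as
\begin{equation*}
(\mu+t)\hat G=x\hat T-[(1-t)\hat c\hat\sigma+t\hat\sigma\hat c],
\end{equation*}
and note that $\mu+t$ does not vanish on $[0,1]$. Take inner products with $\hat T$ and with $\hat G$. Since $\Tr(\hat c^\dagger\hat T)=x\langle\hat a_i^\dagger\hat a_i\rangle$ and $\Tr(\hat c^\dagger\hat G)=-\varsigma$, we obtain
\begin{equation*}
(\hat G,\hat T)_t=-\frac{xH_i}{\mu+t},\quad
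(\hat G,\hat G)_t=\frac{\varsigma}{\mu+t}-\frac{x^2H_i}{(\mu+t)^2}.
\end{equation*}
In particular, $H_i$ is integrable in $t$. Substituting in (\ref{flow}) and (\ref{kmb}) gives
\begin{align*}
\Tr[(\partial_\lambda\hat\sigma)\hat K]={}&n\,\partial_\lambda[g(N_\tau)+g(N')]\\
&+\int_0^1\!H_{\tau,s}\,\partial_\lambda\Big[\sum_\nu\frac{\varsigma_\nu x_\nu^2}{\mu_\nu+t}\Big]{\rm d}t.
\end{align*}
Finally, under $t=\theta/(1+\theta)$,
\begin{equation*}
\left[\frac{\tau+s}{N_\tau+t}+\frac{s}{N'+1-t}\right]{\rm d}t=V(\theta)\,{\rm d}\theta,
\end{equation*}
so (\ref{klein}) becomes (\ref{debruijn}).\done

\subsection{Comparing the Two Receivers}

Data processing would compare two receivers' functions $H$ at the same $\theta$. We need to compare them at different values of $\theta$. In what follows, the subscripts $B$ and $E$ mean $\tau=\eta_B$ and $\tau=\eta_E$.

\head{Lemma 2} Let $0<\eta_E<\eta_B$, $\eta_B+\eta_E\le1$, and $0<s\le s_{\eta_B}$. Put $k\equiv r_B/r_E<1$. Then $(\eta_B,s)$ and $(\eta_E,s)$ are admissible, and every finite-energy $\hat\rho$ satisfies
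\begin{equation}
H_{\eta_B,s}(k\theta)\le H_{\eta_E,s}(\theta)\quad\mbox{for all $\theta\ge0$}.
\label{shift}
\end{equation}

\head{Proof} Let $r_*\equiv r_{1-\eta_B}$, so that $r_*\le r_E$. By (\ref{endpoint}) and $s\le s_{\eta_B}$, we have $\Gamma r_Br_*\ge1$. Hence $\Gamma r_E>\Gamma r_B>1$, which is admissibility. We will convert each of Eve's trial operators in (\ref{Hdef}) into one for Bob.

\emph{Step 1: Displacement operators.} Let $\hat D(\alpha)$ be the displacement operator on Alice's modes. By (\ref{heis}), the output displacement operators can be labeled by $z=(\alpha,\beta)\in\mathbb C^n\times\mathbb C^n$. The one labeled $z$ displaces $\hat a$ by $\alpha$, $\hat v_0$ by $\beta$, $\hat v_1$ by $-\sqrt r\,\xi_1^*$, and $\hat v_2$ by $-\sqrt{r'}\,\xi_2^*$, where
\begin{equation*}
\begin{bmatrix}\xi_1\\ \xi_2\end{bmatrix}=O\begin{bmatrix}\alpha\\ \beta\end{bmatrix},\quad
O\equiv\begin{bmatrix}\sqrt w&\sqrt{1-w}\\ \sqrt{1-w}&-\sqrt w\end{bmatrix}.
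\end{equation*}
Here and below, $2\times2$ matrices act identically on each of the $n$ modes. Let $\hat W(z)$ be this operator, multiplied by the positive constant that makes its average over the ancilla vacua equal to $\hat D(\alpha)$. Define
\begin{equation*}
P=\begin{bmatrix}p&\gamma\\ \gamma&q\end{bmatrix}\equiv O\,{\rm diag}(r,r')\,O.
\end{equation*}
This matrix is positive definite, with $\gamma\ne0$ and $\det P=\Gamma r^2$. By (\ref{weight}),
\begin{equation}
p=\ell\Gamma r^2-(\ell-1)r,\quad q=(\Gamma+\ell)r-\ell\Gamma r^2.
\label{pq}
\end{equation}
For a real symmetric $2\times2$ matrix $M$ and a real number $c$, let
\begin{equation*}
\phi_{M,c}(z,z')\equiv z^{T}Mz'^{*}+c\,\beta^*\!\cdot\beta'.
\end{equation*}
The overlap formula for coherent states gives
\begin{align}
\langle\hat W(z)^\dagger\hat W(z')\rangle&=\langle\hat D(\alpha)^\dagger\hat D(\alpha')\rangle\,e^{\phi_{P,1}(z,z')},\nonumber\\
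\langle\hat W(z')\hat W(z)^\dagger\rangle&=\langle\hat D(\alpha')\hat D(\alpha)^\dagger\rangle\,e^{\phi_{P,1}(z',z)}.
\label{kernels}
\end{align}

\emph{Step 2: Two matrix inequalities.} The relation $N_{\eta_B}+N_{1-\eta_B}=N$ is equivalent to $\ell(r_B+r_*)-1=(2\ell-1)r_Br_*$. Consequently
\begin{equation*}
\Omega\equiv\Gamma[\ell(r_B+r_E)-1]-\ell\ge\ell-1.
\end{equation*}
From (\ref{pq}) we then find
\begin{align}
k^2p_E-p_B&=(\ell-1)(1-k)r_B\ge0,\label{e1}\\
q_B-q_E&=(r_E-r_B)\Omega\ge0,\label{e2}\\
kp_E-q_E&=r_E\Omega-(\ell-1)r_B\ge0,\label{e3}\\
\det P_B&=k^2\det P_E=k\Gamma r_Br_E\ge k.\label{e4}
\end{align}

Our first claim is that there is a real $\zeta$ such that, with $Z={\rm diag}(1,\zeta)$,
\begin{equation}
0\le ZP_BZ\le k^2P_E,\qquad \zeta^2\le k^2.
\label{claim1}
\end{equation}
If $\gamma_B^2/q_B\ge k^2\gamma_E^2/q_E$, take $\zeta=k^2\gamma_E/\gamma_B$. Otherwise take $\zeta=\gamma_Bq_E/(\gamma_Eq_B)$. In both cases $\zeta^2q_B\le k^2q_E$, and so $\zeta^2\le k^2$ by (\ref{e2}). In the first case $k^2P_E-ZP_BZ$ is diagonal, and (\ref{e1}) completes the verification. In the second case the quadratic forms of $ZP_BZ$ and $k^2P_E$ at $(y_1,y_2)\in\mathbb R^2$ are
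\begin{equation*}
\frac{\det P_B}{q_B}\,y_1^2+\zeta^2q_B\,\tilde y^2
\quad\mbox{and}\quad
\frac{k^2\det P_E}{q_E}\,y_1^2+k^2q_E\,\tilde y^2,
\end{equation*}
with the same $\tilde y=y_2+\gamma_Ey_1/q_E$. The former is at most the latter, by (\ref{e2}) and (\ref{e4}).

Our second claim concerns $\kappa\equiv q_E/p_E$ and $M_0\equiv{\rm diag}(1,-\kappa)$:
\begin{equation}
-kP_E\le M_0\le kP_E,\qquad 0<\kappa\le k.
\label{claim2}
\end{equation}
The bound on $\kappa$ is (\ref{e3}). Both matrices $kP_E\pm M_0$ have determinant $k^2\det P_E-\kappa$, which is nonnegative by (\ref{e4}). Each has a positive diagonal entry, so both are positive semidefinite.

\emph{Step 3: Transferring a trial operator.} Given a finite sum $\hat X=\sum_zf(z)\hat W_E(\alpha,\beta)$ on Eve's outputs, give Bob
\begin{equation*}
\hat X'=\sum_zf(z)\hat W_B(\alpha,\zeta\beta).
\end{equation*}
The normalization of $\hat W$ ensures that $\langle\hat X'^\dagger\hat a_i\rangle=\langle\hat X^\dagger\hat a_i\rangle$. To compare the quadratic terms, define
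\begin{align*}
\sL[M,c]&\equiv\sum_{z,z'}f(z)^*f(z')\langle\hat D(\alpha)^\dagger\hat D(\alpha')\rangle e^{\phi_{M,c}(z,z')},\\
\sR[M,c]&\equiv\sum_{z,z'}f(z)^*f(z')\langle\hat D(\alpha')\hat D(\alpha)^\dagger\rangle e^{\phi_{M,c}(z',z)}.
\end{align*}
By (\ref{kernels}), $\sL\equiv\langle\hat X^\dagger\hat X\rangle$ and $\sR\equiv\langle\hat X\hat X^\dagger\rangle$ are their values at $(P_E,1)$. Likewise $\sL'\equiv\langle\hat X'^\dagger\hat X'\rangle$ and $\sR'\equiv\langle\hat X'\hat X'^\dagger\rangle$ are their values at $(ZP_BZ,\zeta^2)$.

Expand the exponential in $\sL[M,c]$. Its term of degree $d$ is $1/d!$ times the quadratic form of $I\otimes(M\oplus c)^{\otimes d}$ at the vector
\begin{equation*}
\sum_zf(z)\,\hat D(\alpha)\hat\rho^{1/2}\otimes(z^*,\beta)^{\otimes d},
\end{equation*}
whose first factor is a Hilbert--Schmidt operator. The same is true of $\sR[M,c]$, with $f(z)^*\hat D(\alpha)^\dagger$ in place of $f(z)\hat D(\alpha)$. The terms of degree zero, $\sL_0$ and $\sR_0$, do not depend on $(M,c)$.

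Suppose that $-uP_E\le M\le uP_E$ and $|c|\le u$, where $0\le u\le1$. Then $(M\oplus c)^{\otimes d}$ lies between $\pm u^d(P_E\oplus1)^{\otimes d}$. Summing over $d\ge1$ gives
\begin{align}
|\sL[M,c]-\sL_0|&\le u(\sL-\sL_0),\nonumber\\
|\sR[M,c]-\sR_0|&\le u(\sR-\sR_0).
\label{contract}
\end{align}
With (\ref{claim1}), this yields
\begin{equation}
\sL'\le\sL_0+k^2(\sL-\sL_0)\le\sL,\qquad\sR'\le\sR.
\label{easy}
\end{equation}

The two orderings are linked at $(M,c)=(M_0,-\kappa)$. There,
\begin{equation*}
\phi(z,z')-\phi(z',z)=\alpha\cdot\alpha'^*-\alpha^*\!\cdot\alpha',
\end{equation*}
which is exactly the exponent in the commutation rule
\begin{equation*}
\hat D(\alpha')\hat D(\alpha)^\dagger=\hat D(\alpha)^\dagger\hat D(\alpha')\,e^{\alpha\cdot\alpha'^*-\alpha^*\cdot\alpha'}.
\end{equation*}
Hence $\sL[M_0,-\kappa]=\sR[M_0,-\kappa]$. By (\ref{claim2}) and (\ref{contract}),
\begin{equation*}
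\sL_0-k(\sL-\sL_0)\le\sL[M_0,-\kappa]=\sR[M_0,-\kappa]\le\sR.
\end{equation*}
Combining this with (\ref{easy}), we get
\begin{align*}
\sL'&\le\sL_0+k^2(\sL-\sL_0)\\
&=k\sL+(1-k)[\sL_0-k(\sL-\sL_0)]\\
&\le k\sL+(1-k)\sR.
\end{align*}
Since also $\sL'\le\sL$, we have $\sL'\le u\sL+(1-u)\sR$ for every $u\in[k,1]$. Choose $u=(1+k\theta)/(1+\theta)$ and use $\sR'\le\sR$ to obtain
\begin{equation*}
\frac{\sL'+k\theta\sR'}{1+k\theta}\le\frac{\sL+\theta\sR}{1+\theta}.
\end{equation*}
Taking the infimum over $\hat X$ in (\ref{Hdef}), for each $i$, proves (\ref{shift}).\done

\subsection{Proof for a Single Beam Splitter}

Differentiate (\ref{V2}) with respect to $s$, and substitute $\theta=ru$. The result,
\begin{equation*}
\partial_sV(\theta)\,{\rm d}\theta=\frac{\ell^2\,{\rm d}u}{s^2(u+1)(u+\Gamma)^2}\equiv{\rm d}\Lambda_s(u),
\end{equation*}
is a positive measure that does not depend on $\tau$. Let $\hat\rho$ be regular, and assume the hypotheses of Lemma~2. For almost every $s$, Lemmas~1 and~2 give
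\begin{align*}
&\partial_s[\Delta(\eta_B,s)-\Delta(\eta_E,s)]\\
&\quad=\int_0^\infty[H_{\eta_B,s}(r_Bu)-H_{\eta_E,s}(r_Eu)]\,{\rm d}\Lambda_s(u)\le0.
\end{align*}
The function being differentiated is locally Lipschitz, so it is nonincreasing. By (\ref{start}),
\begin{equation}
\Delta(\eta_B)-\Delta(\eta_E)\ge\Delta(\eta_B,s_{\eta_B})-\Delta(\eta_E,s_{\eta_B}).
\label{transport}
\end{equation}
By continuity, (\ref{transport}) holds for every finite-energy state.

Take $\eta_B=\eta>1/2$ and $\eta_E=1-\eta$. For pure $\hat\rho$ the right side of (\ref{transport}) vanishes by (\ref{finish}), so
\begin{equation}
\Delta(\eta)\ge\Delta(1-\eta).
\label{half1}
\end{equation}
For mixed $\hat\rho$, the difference $\Delta(\eta)-\Delta(1-\eta)$ equals its average over the spectral ensemble of $\hat\rho$, plus $\chi_B-\chi_E$ for that ensemble. The latter is nonnegative because Eve's channel is degraded. Thus (\ref{half1}) holds for all finite-energy states.

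\subsection{Proof for Partial Collection}

We next show that $\Delta$ is nondecreasing on $(0,1/2)$. It suffices to treat regular $\hat\rho$. Fix $\tau<1/2$ and $s=s_\tau$, and write $H=H_{\tau,s}$ and $k=r_{1-\tau}/r_\tau$. By (\ref{endpoint}), $r'=1/r_{1-\tau}$, and therefore
\begin{equation}
rr'=1/k,\qquad(1-k)sr'=1-2\tau.
\label{special}
\end{equation}

Realize the complementary channels $\Phi_{1-\tau,s}$ and $\Phi_{\tau,s}$ in one network. Let $\hat X$ and $\hat Y$ be trial operators for $H_{1-\tau,s}(\theta)$ and $H(1/\theta)$, respectively, and let $t=\theta/(1+\theta)$. Add the corresponding brackets in (\ref{Hdef}) with weights $1-t$ and $t$. Because $\hat X^\dagger$ commutes with $\hat Y$, the sum is
\begin{equation*}
\langle\hat Q^\dagger\hat Q\rangle+t(1-t)\langle(\hat X-\hat Y)(\hat X-\hat Y)^\dagger\rangle\ge0,
\end{equation*}
where $\hat Q=\hat a_i-(1-t)\hat X-t\hat Y$. So $H_{1-\tau,s}(\theta)\ge-\theta H(1/\theta)$. Together with Lemma~2 for the pair $(1-\tau,\tau)$, this gives
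\begin{equation}
H(\theta)\ge-k\theta H(\tilde\theta),\qquad\tilde\theta\equiv\frac1{k\theta}=\frac{rr'}{\theta}.
\label{reflect}
\end{equation}
At the fixed point $\theta_0=\sqrt{rr'}$, (\ref{reflect}) says that $H(\theta_0)\ge0$. Since $H(0)\ge0$ and $H$ is concave in $t$, it follows that $H\ge0$ on $[0,\theta_0]$.

Now vary $\tau$ with $s$ held fixed. Then $\Gamma$ is fixed and $r$ decreases as $\tau$ grows. By (\ref{weight}) and (\ref{V1}), at our point $\partial_\tau V$ is a positive constant times $U(\theta)/[\theta(1+\theta)]$, where
\begin{align*}
U(\theta)&\equiv sr'h(\theta)+\frac{\tau r\theta}{(\theta+r)^2}+\frac{(1-\tau)r'\theta}{(\theta+r')^2},\\
h(\theta)&\equiv\frac{(r'-r)\theta}{(\theta+r)(\theta+r')}.
\end{align*}
The map $\theta\mapsto\tilde\theta$ preserves $h$, and it exchanges $r\theta/(\theta+r)^2$ with $r'\theta/(\theta+r')^2$. Hence
\begin{align*}
U(\theta)-U(\tilde\theta)&=(1-2\tau)h(\theta)\,\frac{\theta^2-rr'}{(\theta+r)(\theta+r')}\\
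&\le(1-2\tau)h(\theta)\,\frac{\theta}{1+\theta}\\
&\le\frac{(1-k)\theta}{1+\theta}\,U(\theta).
\end{align*}
The first inequality uses $r'>1$, and the second uses (\ref{special}). Rearranging,
\begin{equation}
\frac{U(\tilde\theta)}{1+k\theta}\ge\frac{U(\theta)}{1+\theta}.
\label{Ubound}
\end{equation}
Folding the integral at $\theta_0$ gives
\begin{align*}
&\int_0^\infty\frac{H(\theta)U(\theta)}{\theta(1+\theta)}\,{\rm d}\theta\\
&\quad=\int_{\theta_0}^\infty\left[\frac{H(\theta)U(\theta)}{1+\theta}+\frac{k\theta H(\tilde\theta)U(\tilde\theta)}{1+k\theta}\right]\frac{{\rm d}\theta}{\theta}\\
&\quad\ge k\int_{\theta_0}^\infty H(\tilde\theta)\left[\frac{U(\tilde\theta)}{1+k\theta}-\frac{U(\theta)}{1+\theta}\right]{\rm d}\theta\ \ge\ 0.
\end{align*}
The first inequality here is (\ref{reflect}). The second follows from (\ref{Ubound}) and $\tilde\theta\le\theta_0$.

For small $\delta>0$, apply (\ref{transport}) to the pair $(\tau,\tau-\delta)$, and then apply Lemma~1 with increment $-\delta$. We find
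\begin{equation*}
\Delta(\tau)-\Delta(\tau-\delta)\ge\Delta(\tau,s)-\Delta(\tau-\delta,s)\ge-O(\delta^2).
\end{equation*}
So the continuous function $\Delta$ has a nonnegative lower left Dini derivative at every point of $(0,1/2)$. It is therefore nondecreasing on $[0,1/2]$.

This proves (\ref{EEI}) when $\eta_B\le1/2$. When $\eta_B>1/2$, we have $\eta_E\le1-\eta_B<1/2$, and (\ref{half1}) gives
\begin{equation*}
\Delta(\eta_B)\ge\Delta(1-\eta_B)\ge\Delta(\eta_E).
\end{equation*}
The proof of Theorem~2 is complete.\done

\section{Minimum Output Entropy and Additivity}

The channel ${\cal E}_0$ outputs the background state whatever its input, so $\Delta(0)=0$. Setting $\eta_E=0$ in Theorem~2 therefore gives
\begin{equation*}
S({\cal E}_\eta^{\otimes n}(\hat\rho))\ge ng((1-\eta)N)
\end{equation*}
for all $\eta$, $N$, $n$, and all finite-energy $\hat\rho$. This is minimum output entropy conjecture~1 of \cite{gse}, first proved in \cite{ghg}. Neither that theorem nor the Entropy Photon-Number Inequality was used in Sec.~IV.

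Theorem~1 shows that entanglement across identical modes is of no use. For noiseless beam splitters with transmissivities at least $1/2$, this is also true of dissimilar modes, so that a multimode capacity is found by allocating power and adding \cite{gse,smith,wildeqi}. With thermal noise that rule fails. Let ${\cal N}_0$ be the noiseless wiretap channel with $\eta_B=\eta_E=1/2$, whose privacy capacity is zero.

\head{Theorem 3} Let ${\cal N}$ be the channel of Theorem~1, with $N>0$ and $\eta_E<\eta_B<1$. Let ${\cal N}$ and ${\cal N}_0$ be used in parallel with a total of $\bar N>0$ photons per use. Then their joint privacy capacity strictly exceeds (\ref{capacity}), which is the largest sum of their individual capacities under that budget.

\head{Proof} Alice prepares a two-mode squeezed vacuum with $x$ photons per mode. She sends one mode through ${\cal N}_0$. She gives the other an isotropic Gaussian displacement of mean square $y$, and sends it through ${\cal N}$. A receiver with transmissivity $\tau$ in ${\cal N}$ obtains, on average, a Gaussian state with mean photon numbers
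\begin{equation*}
n_1=\tau(x+y)+N_\tau,\qquad n_2=x/2,
\end{equation*}
and $|\langle\hat b_1\hat b_2\rangle|^2=\tau x(x+1)/2$. A two-mode squeezer turns this state into a product of thermal states with means $n_1-d$ and $n_2-d$, where $d$ is the smaller root of
\begin{equation*}
d\,(n_1+n_2+1-d)=\tau x(x+1)/2.
\end{equation*}
Since $N_\tau>0$, the entropy as $x\to0$ is
\begin{equation*}
g(\tau y+N_\tau)+\frac12\left[1-\frac{\tau}{\tau y+N_\tau+1}\right]x\ln\frac1x+O(x),
\end{equation*}
uniformly for $0\le y\le\bar N$. Take $y=\bar N-2x$, and subtract the value at $y=0$. The receiver's Holevo information is then
\begin{equation*}
g(\tau\bar N+N_\tau)-g(N_\tau)+\frac{u^2\bar N}{2(1+u\bar N)}\,x\ln\frac1x+O(x),
\end{equation*}
where $u=\tau/(N_\tau+1)$. The coefficient of $x\ln(1/x)$ increases strictly with $\tau$. Hence $\chi_B-\chi_E$ exceeds (\ref{capacity}) for small $x>0$, and (\ref{direct}) finishes the proof.\done

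The use of a symmetric, zero-capacity channel to supply entanglement goes back to \cite{li,smithsmolin}, where it gives nonadditivity of private capacity. Arguments based on an $x\ln(1/x)$ term appear in \cite{siddhu} and, for the quantum capacity of Gaussian channels, in \cite{pirandola}. In Theorem~3 both wiretap channels are degraded, and Theorem~1 makes the violation one of capacities, rather than of the single-use formulas considered in \cite{enigma}. It also shows that the capacity formula depends on all modes passing through the same channel, as was assumed in Lemma~2.

\section{Conclusion}

We have determined the privacy capacity of the bosonic wiretap channel in a trusted thermal background of uniform temperature, for every temperature, every mean photon-number constraint, and all transmissivities with $\eta_B+\eta_E\le1$. Laser light with Gaussian modulation achieves it. The converse follows from the excess-entropy inequality, which extends the minimum output entropy theorem for the thermal-noise channel from one receiver's entropy to the difference of two. We have not treated backgrounds whose temperature differs between Bob and Eve, or between modes. Theorem~3 shows that the second of these cases can require entangled signals, and its capacity remains open.

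\end{document}
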